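# Asymptotic Distributions of Coupled Isotonic Estimators with Arbitrary Monotone Coordinates

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A fixed number of nondecreasing functions are fitted together by least squares with a fixed positive definite weight matrix. We prove that the cumulative fit satisfies a local Lipschitz inequality which is uniform over all data. From it we deduce a general limit theorem, with one global and one local condition, which requires no smoothness of the functions.

The theorem is applied at an interior point of a regression with equally spaced design and i.i.d. errors of nonsingular covariance. It identifies all local limit laws of the cumulative error. A coordinate whose rescaled increments have a nonzero finite limit, continuous at the origin, keeps its one-dimensional rate whatever the other monotone coordinates do.

If the coordinates behave locally like powers and the weight is the inverse covariance, groups with different powers are asymptotically independent. Each group is estimated as if the flatter coordinates were known and the steeper ones had not been observed. The same rule is proved for maximum likelihood from current status data with competing risks, when the subdensities may vanish like powers. An example shows that, outside the power case, joint fitting can be worse than separate fitting by a factor which grows without bound with the number of coordinates.

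AMS (MOS) Subject Classifications: 60F17, 62E20, 62G05, 62G20.

Key Words: Isotonic estimation, vector responses, unequal rates, competing risks.

## SIGNIFICANCE AND EXPLANATION

An experiment often records several responses, each of which should increase with the dose. If their errors are correlated, it is natural to fit the curves together. The fit of each curve then depends on all the others, and the usual formulas for a monotone fit no longer apply.

A monotone curve is estimated more accurately where it is flat than where it is steep. One might therefore fear that a steep or irregular curve spoils the fit of a well-behaved one. We show that, for a fixed number of curves, it can change the distribution of the error but not its order of magnitude. When the curves have different orders of flatness and the best weights are used, the distribution is explicit. It is the classical one, with the error variance reduced by regression on the errors of the flatter curves.

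## 1. Introduction

Suppose that $X_{ni}=\mu(i/n)+\varepsilon_i$, where $\mu$ is nondecreasing. For real observations, the least squares estimator of $\mu$ is the slope of the greatest convex minorant of the cumulative sums. Leurgans (1979), extending Prakasa Rao (1969) and Brunk (1970), reduced the limit theory of such slopes to a local and a global condition. If the first nonzero derivative of $\mu$ at $s$ has order $N$, the rate is $n^{N/(2N+1)}$. With $p=1/(2N+1)$, the limit is a multiple of $X^{(p)}$, the slope at zero of the greatest convex minorant of a standard two-sided Brownian motion plus $|t|^{N+1}$.

We ask what happens when $\mu$ has $d$ nondecreasing coordinates, each with its own local behavior. Fix a symmetric positive definite matrix $A$ and put $\|x\|^2=x^TAx$. The Euclidean norm is written $|x|$, and inequalities between vectors are coordinatewise. The estimator of Sasabuchi, Inutsuka and Kulatunga (1983) minimizes $\sum\|X_{ni}-\theta_i\|^2$ over $\theta_1\le\dots\le\theta_n$.

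It is convenient to work with cumulative sums. Let $Z$ be an $\mathbb R^d$-valued function, linear between the points of a grid $t_0<\dots<t_n$. Let $\Gamma Z$ be the function $H$ which minimizes $\int\|Z'-H'\|^2$ among those which are linear between grid points, have convex coordinates, and satisfy $H(t_0)=Z(t_0)$. The Kuhn–Tucker conditions characterize it within this class by

$$R=A(Z-H)\ge0,\qquad R(t_0)=R(t_n)=0,\qquad R_j=0\ \text{ wherever }H_j'\text{ jumps}.\tag{1}$$

For diagonal $A$, the map $\Gamma$ takes the greatest convex minorant of each coordinate. Otherwise $H_j$ is the minorant of a process which contains the other fitted coordinates. These may fluctuate on quite different scales, so the usual line-crossing arguments cannot be applied one coordinate at a time.

Section 2 states an inequality which replaces those arguments, followed by the general theorem. Section 3 gives four applications, and Section 4 contains the proofs of the general results. Section 5 discusses related work.

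## 2. The General Theorem

Fix $\gamma\in(0,1)$, and let $\kappa$ be the condition number of $A$. Constants $C$ depend only on $d,\kappa,\gamma$. A function given on a grid interval is continued as a constant on either side of it. For $x\in\mathbb R$ and $r>0$ define

$$[f]_{x,r}=\sup_t\frac{\|f(t)-f(x)\|}{\max(r,|t-x|)^\gamma}.$$

**Proposition 2.1.** *For every grid, all $Z,\tilde Z$ on that grid, and all $x,r$,*

$$[\Gamma Z-\Gamma\tilde Z]_{x,r}\le C\,[Z-\tilde Z]_{x,r}.\tag{2}$$

To describe the limits we must allow a rescaled coordinate to become infinitely steep. A *curvature* $m$ consists of a closed set $S\subset\mathbb R$ and a locally finite nonnegative measure on $\mathbb R\setminus S$. Every set meeting $S$ is given infinite mass. We write $m=\infty$ if $S=\mathbb R$, and $m=0$ if $S$ is empty and the measure vanishes.

We say that $m_n\to m$ if $m_n(O)\to\infty$ for every open $O$ meeting $S$, and $m_n\to m$ vaguely on $\mathbb R\setminus S$. The latter includes the requirement that each compact subset of $\mathbb R\setminus S$ eventually has finite mass.

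*Every sequence of curvatures has a convergent subsequence.* Indeed, arrange that $m_n(O)$ converges in $[0,\infty]$ for each rational open interval $O$. Take $\mathbb R\setminus S$ to be the union of the intervals with finite limits, and apply Helly's theorem there.

Now let $m=(m_1,\dots,m_d)$ be curvatures with sets $S_j$. Let $\mathcal W$ be the class of continuous $w:\mathbb R\to\mathbb R^d$ with $w(0)=0$ and $[w]_{0,1}<\infty$. A continuous $U$ with $U(0)=0$ *solves $(m,w)$* on an open interval containing $0$ if there are $c_j\in[0,\infty]$ such that, with

$$R_j=c_j+\bigl(A(w-U)\bigr)_j,$$

the following hold on that interval for every $j$:

- (a) $U_j''+m_j\ge0$ off $S_j$, in the sense of distributions.
- (b) $R_j\ge0$.
- (c) The open set $\{R_j>0\}$ does not meet $S_j$, and $U_j''+m_j=0$ on it.

These are the conditions (1), written for the error $U$ when the drift has second derivative $m$ and the noise is $w$.

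**Proposition 2.2.** *For every $m$ and every $w\in\mathcal W$ there is exactly one solution $U=\mathcal U(m,w)$ on $\mathbb R$ with $U(t)=o(|t|)$ as $|t|\to\infty$. Moreover $\mathcal U(m,0)=0$, and*

$$[\mathcal U(m,w)-\mathcal U(m,\tilde w)]_{x,r}\le C[w-\tilde w]_{x,r}.\tag{3}$$

Consider random functions $Z_n=M_n+E_n$, where the drift $M_n$ and the noise $E_n$ are linear between the points of a possibly random grid. Let $\hat\mu_n$ and $\bar\mu_n$ be the left slopes of $\Gamma Z_n$ and $\Gamma M_n$.

Take a possibly random point $s_n$ of the grid interval and positive constants $h_n,b_n$. Write $f^*(t)=\{f(s_n+h_nt)-f(s_n)\}/b_n$, and put

$$w_n=E_n^*,\qquad U_n=(\Gamma Z_n-\Gamma M_n)^*.$$

Let $m_{nj}$ be the second derivative of $(\Gamma M_n)^*_j$ in the interior of the rescaled grid interval, and let $S_{nj}$ be the complement of that interior.

**Condition 1 (Global).** The sequence $[w_n]_{0,1}$ is bounded in probability. For some constants $T_n\to\infty$, $\Gamma M_n=M_n$ within distance $T_nh_n$ of $s_n$.

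The second requirement is automatic if the coordinates of $M_n$ are convex.

**Condition 2 (Local).** The processes $w_n$ converge weakly to a continuous process $W$, for uniform convergence on compact sets. For a nonrandom $m$, each $m_{nj}\to m_j$ in probability, meaning that every subsequence has an almost surely convergent further subsequence with this limit.

**Theorem 2.3.** *Assume Conditions 1 and 2.*

*(i) $U_n$ converges weakly to $U=\mathcal U(m,W)$, for uniform convergence on compact sets.*

*(ii) Suppose that $W$ is a two-sided Brownian motion with nonsingular covariance. For each $j$ with $m_j(\{0\})=0$, the function $U_j$ is almost surely differentiable at $0$, and*

$$\frac{h_n}{b_n}\{\hat\mu_{nj}(s_n)-\bar\mu_{nj}(s_n)\}\xrightarrow{d}U_j'(0).$$

*This limit is nondegenerate if and only if $m_j\ne0$.*

*These convergences hold jointly. They also hold jointly for finitely many choices of $(h_n,b_n)$ whose noise processes converge jointly.*

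Part (ii) places no restriction on the curvatures of the other coordinates.

## 3. Applications of the Theorem

Throughout this section $\gamma=3/4$ and $b_n=(h_n/n)^{1/2}$.

### Example 1: Arbitrary monotone means

Let $X_{ni}=\mu_n(i/n)+\varepsilon_i$, where $\mu_n$ has nondecreasing coordinates and the errors are independent, with mean zero and $E|\varepsilon_i|^2\le\sigma^2$. On the grid $\{i/n\}$, let $M_n$ and $E_n$ be the cumulative sums of the means and of the errors, divided by $n$. Then $\Gamma M_n=M_n$.

Apply Doob's inequality on the windows $|t-x|\le2^qr$, $q\ge0$. For $r\ge1/n$ this gives

$$E\,[E_n]_{x,r}^2\le C\max_iE\|\varepsilon_i\|^2\,\frac{r^{1-2\gamma}}n\sum_{q\ge0}2^{q(1-2\gamma)},\tag{4}$$

and the series converges.

**Corollary 1.** *Write $\theta_i=\mu_n(i/n)$ and $\hat\theta_i=\hat\mu_n(i/n)$. For all $n,i,j$,*

$$\{E(\hat\theta_{ij}-\theta_{ij})_+^2\}^{1/2}\le\min_{1\le k\le n-i+1}\Bigl\{\theta_{i+k-1,j}-\theta_{ij}+\frac{C\sigma}{\sqrt k}\Bigr\}.$$

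*The corresponding bound, with blocks to the left of $i$, holds for the negative part.*

*Proof.* By (2) and (4), with $x=(i-1)/n$ and $r=k/n$,

$$E\Bigl|\sum_{l=i}^{i+k-1}(\hat\theta_l-\theta_l)\Bigr|^2\le C\sigma^2k.$$

Now $\hat\theta_{ij}$ is at most the average of $\hat\theta_{lj}$ over this block, and the average of $\theta_{lj}$ is at most $\theta_{i+k-1,j}$. The other bound is symmetric. □

The means of the other coordinates do not appear in the bound.

**Corollary 2.** *Let the errors be i.i.d. with nonsingular covariance $\Sigma$, and let $W$ be a two-sided Brownian motion with that covariance. Let $s_n=s\in(0,1)$, $h_n\to0$ and $nh_n\to\infty$.*

*(i) For every sequence of nondecreasing $\mu_n$, the processes $U_n$ are tight, and each weak limit point is the law of $\mathcal U(m,W)$ for some $m$. Every $m$ arises from some sequence $\mu_n$.*

*(ii) Suppose that, for one coordinate $j$ and all $t$,*

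$$\sqrt{nh_n}\,\{\mu_{nj}(s+h_nt)-\mu_{nj}(s)\}\to\psi(t),$$

*where $\psi$ is finite, continuous at $0$, and not identically zero. Then $\sqrt{nh_n}\{\hat\mu_{nj}(s)-\mu_{nj}(s)\}$ is tight, and all its limit points are nondegenerate. They are laws of $U_j'(0)$ with $m_j=d\psi$.*

*Proof.* Condition 1 follows from (4). Donsker's theorem gives the convergence of $w_n$, and the curvatures converge along subsequences. Theorem 2.3 therefore gives the first assertion. For the converse, discretize $m$ on the rescaled grid as in Step 5 of Section 4.

In (ii), the rescaled slopes of $M_{nj}$ converge to $\psi$ at its continuity points, so $m_{nj}\to d\psi$. Continuity at $0$ allows $\bar\mu_{nj}(s)=\mu_{nj}(\lceil ns\rceil/n)$ to be replaced by $\mu_{nj}(s)$. Apply Theorem 2.3(ii). □

### Example 2: Different orders of flatness

Keep the errors and the point $s$ of Corollary 2. Let $\mu_n=\mu$ be fixed and nondecreasing, with

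$$\mu_j(s+t)-\mu_j(s)=(a_j+o(1))\,\operatorname{sgn}(t)|t|^{N_j}\qquad(t\to0),\tag{5}$$

where $a_j$ and $N_j$ are positive real numbers. For each value $N$ among the exponents, put

$$I=\{j:N_j<N\},\qquad J=\{j:N_j=N\},\qquad L=\{j:N_j>N\}.$$

Thus $I$ contains the steeper coordinates and $L$ the flatter ones. Define

$$\Sigma_{J|L}=\Sigma_{JJ}-\Sigma_{JL}\Sigma_{LL}^{-1}\Sigma_{LJ},$$

omitting terms with an empty index set.

**Corollary 3.** *Assume (5), and let $A=\Sigma^{-1}$. The vectors*

$$n^{N/(2N+1)}\{\hat\mu_{nJ}(s)-\mu_J(s)\},$$

*one for each distinct exponent, converge jointly to independent limits. The limit for $J$ is the derivative at $0$ of the $|J|$-dimensional solution with curvatures $Na_j|t|^{N-1}dt$, Brownian covariance $\Sigma_{J|L}$, and weight matrix $\Sigma_{J|L}^{-1}$.*

*In particular, if $J=\{j\}$, $p=1/(2N+1)$ and $\tau_j^2=\Sigma_{J|L}$, then*

$$n^{N/(2N+1)}\{\hat\mu_{nj}(s)-\mu_j(s)\}\xrightarrow{d}\tau_j^{1-p}\Bigl(\frac{a_j}{N+1}\Bigr)^pX^{(p)}.\tag{6}$$

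*Proof.* Take $h_n=n^{-1/(2N+1)}$. By (5), the limiting curvatures are $\infty$ on $I$, zero on $L$, and as stated on $J$.

For $l\in L$, the function $U_l$ is convex and $o(|t|)$, so it vanishes. For $i\in I$, conditions (b) and (c) force $R_i\equiv0$, so $(A(W-U))_I=0$. Put $G=I\cup J$ and

$$\tilde W=W_G+A_{GG}^{-1}A_{GL}W_L.\tag{7}$$

Then $(A(W-U))_G=A_{GG}(\tilde W-U_G)$. Eliminating the coordinates in $I$ gives

$$(A(W-U))_J=(A_{JJ}-A_{JI}A_{II}^{-1}A_{IJ})(\tilde W_J-U_J).$$

By uniqueness, $U_J$ is the solution for this reduced matrix and the noise $\tilde W_J$.

When $A=\Sigma^{-1}$, block inversion gives $A_{GG}^{-1}A_{GL}=-\Sigma_{GL}\Sigma_{LL}^{-1}$ and $A_{GG}^{-1}=\Sigma_{G|L}$. Hence $\tilde W_J$ has covariance $\Sigma_{J|L}$, and the reduced matrix is its inverse.

If $J=\{j\}$, put $M(t)=a_j|t|^{N+1}/(N+1)$. Up to an additive constant, $M+U_j$ is a convex minorant of $M+\tilde W_j$ which is affine on each interval without contact. These intervals are bounded, because $U_j=o(|t|)$. It is therefore the greatest convex minorant, and Brownian scaling gives (6).

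Finally, consider compact windows at two different scales. Deleting the errors in the shorter window changes the rescaled noise in the longer one by $o_P(1)$. The noise processes thus converge jointly to independent Brownian motions. □

Fitting coordinate $j$ alone gives (6) with $\Sigma_{jj}$ in place of $\tau_j^2$. When $J=\{j\}$, joint fitting therefore multiplies the variance of the limit law by

$$(1-\rho_j^2)^{2N/(2N+1)},$$

where $\rho_j$ is the multiple correlation of the $j$th error with the errors of the flatter coordinates.

For a general $A$, the proof gives (6) with $\tau_j^2=\operatorname{Var}\tilde W_j(1)$. By (7) this is at least $\Sigma_{J|L}$. So when the exponents are distinct, $A=\Sigma^{-1}$ is an optimal weight for all coordinates at once.

As in Leurgans's theorem, monotonicity far from $s$ can be weakened. Cut $[0,1]$ into three fixed intervals, with $s$ inside the middle one and $\mu$ nondecreasing there. Suppose that the three separate fits to the means join to form a nondecreasing sequence. The joined fit satisfies (1), so $\Gamma M_n=M_n$ near $s$, and Corollary 3 remains valid.

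### Example 3: A common onset

The general limits need not favor the joint fit. Number the coordinates $0,\dots,k$, and let

$$\mu_0(t)=2t,\qquad\mu_l(t)=\sqrt{(t-s)_+}\quad(1\le l\le k).$$

Let each error vector be distributed as $(\xi_0+k^{-1/2}\sum_{l\ge1}\xi_l,\ \xi_1,\dots,\xi_k)$, where the $\xi_l$ are independent standard normal variables. Take $A=\Sigma^{-1}$, so that the fit is the maximum likelihood estimator. The eigenvalues of $A$ belong to $\{1,(3\pm\sqrt5)/2\}$. The separate fit of coordinate $0$ has limit $2^{1/3}X^{(1/3)}$ for every $k$.

**Corollary 4.** *For each $k$, $n^{1/3}\{\hat\mu_{n0}(s)-\mu_0(s)\}$ converges in distribution to a finite variable $Y_k$. As $k\to\infty$, $Y_k\to+\infty$ in probability.*

*Proof.* At the scale $h_n=n^{-1/3}$ we have $m_0=2\,dt$. For $l\ge1$, $S_l=[0,\infty)$ and $m_l$ vanishes on $(-\infty,0)$. Theorem 2.3 gives $Y_k=U_0'(0)$.

All the $c_j$ are finite, by Step 4 below. Put $D=A^{-1}R$, which differs from $W-U$ by a constant. Then

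$$R_0=D_0-k^{-1/2}\sum_{l\ge1}D_l,\qquad R_l=D_l-k^{-1/2}R_0.$$

Hence $D_l\ge0$ and $D_0\ge k^{-1/2}\sum_{l\ge1}D_l$.

On $(-\infty,0)$, $U_l$ is convex and $o(|t|)$, so it is nondecreasing. This gives $D_l(-1)\ge D_l(0)+W_l(-1)$. Consequently

$$D_0(-1)\ge k^{-1/2}\sum_{l\ge1}W_l(-1)_+\to\infty\quad\text{in probability}.$$

Let $Z_0(t)=W_0(t)+t^2$, and let $H_0=Z_0-D_0$, which is convex. The first zero $\tau$ of $R_0$ in $[0,\infty)$ is finite, since $U_0=o(|t|)$. The function $H_0$ is affine on $[0,\tau]$. All coordinates of $R$ vanish at $\tau$, so $D(\tau)=0$. Therefore

$$Y_k\ge\frac{H_0(\tau)-H_0(-1)}{\tau+1}\ge\inf_{t\ge0}\frac{Z_0(t)-Z_0(-1)+D_0(-1)}{t+1}.$$

The law of $Z_0$ does not depend on $k$, and $Z_0(t)/t\to\infty$. The right side thus tends to infinity in probability. □

### Example 4: Current status data with competing risks

We observe i.i.d. pairs $(T_i,\Delta_i)$. The inspection time $T_i$ has distribution $G$ and is independent of the failure time and cause. For $1\le j\le d$, $\Delta_{ij}$ indicates failure from cause $j$ by time $T_i$. Thus $E(\Delta_i\mid T_i=t)=F(t)$, a vector of subdistribution functions.

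For any vector $\theta$, write $\theta_0=1-\sum_{j\ge1}\theta_j$. The estimator $\hat F_n$ maximizes

$$\sum_i\sum_{j=0}^d\Delta_{ij}\log F_j(T_i)$$

over subdistribution functions with sum at most one. We take it to be right-continuous, with jumps only at inspection times. We use the global rate proved by Groeneboom, Maathuis and Wellner (2008a):

$$\int|\hat F_n-F|^2\,dG=O_P(n^{-2/3}).\tag{8}$$

**Corollary 5.** *Assume the following.*

1. *$G$ is continuous and has a positive continuous density $g$ near $s$.*
2. *$F_j(s)>0$ for $j=0,\dots,d$.*
3. *For $j\ge1$, $F_j$ has a continuous derivative $f_j$ near $s$, and $f_j(s+t)\sim N_ja_j|t|^{N_j-1}$ as $t\to0$, with $a_j>0$ and $N_j\ge1$.*

*Then the conclusions of Corollary 3 hold for $\hat F_n(s)-F(s)$, with $\Sigma=\operatorname{diag}F(s)-F(s)F(s)^T$ and with $a_jg(s)^{-N_j}$ in place of $a_j$. In (6),*

$$\tau_j^2=F_j(s)-\frac{F_j(s)^2}{1-\sum_{l\in L}F_l(s)}.$$

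The naive estimator, which treats each cause separately, has $F_j(s)-F_j(s)^2$ in place of $\tau_j^2$. Maximum likelihood is thus strictly more efficient when $J=\{j\}$ and $L$ is nonempty.

*Proof.* Transforming by $G$, we may suppose that the $T_i$ are uniform. Index the pairs in increasing order of $T_i$, and put $\hat\theta_i=\hat F_n(T_i)$. On the grid $\{i/n\}$, let $H_n,M_n,B_n$ be the cumulative sums, divided by $n$, of $\hat\theta_i$, $F(T_i)$ and $\Delta_i-F(T_i)$. Put $D_n=H_n-M_n$, and let $s_n$ be the proportion of inspection times at most $s$.

Monotonicity and the local Lipschitz property of $F$ bound the cube of the supremum error near $s$ by a multiple of the integral in (8). So $\hat F_n-F=O_P(n^{-2/9})$ uniformly near $s$.

The constraints are linear in the increments of $\hat\theta$. Hence there is a multiplier $\lambda$ such that

$$R_j(i/n)=\lambda-\frac1n\sum_{l>i}\Bigl(\frac{\Delta_{lj}}{\hat\theta_{lj}}-\frac{\Delta_{l0}}{\hat\theta_{l0}}\Bigr)\ge0,$$

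with equality when $\hat\theta_{i+1,j}>\hat\theta_{ij}$. Here $0/0=0$.

Near $s$, with probability tending to one, the summand is the $j$th coordinate of $\mathcal A(\hat\theta_l)(\Delta_l-\hat\theta_l)$, where $\mathcal A(\theta)=\operatorname{diag}(1/\theta_j)+\mathbf 1\mathbf 1^T/\theta_0$. Put $A=\mathcal A(F(s))=\Sigma^{-1}$, and let $Q=A^{-1}\mathcal A(\hat\theta_l)-\mathrm{Id}$ on the $l$th grid cell. Interpolating $R$ linearly, we have

$$A^{-1}dR=(\mathrm{Id}+Q)\,d(B_n-D_n).\tag{9}$$

Let $q_n(\delta)$ be the supremum norm plus the total variation of $Q$ on $[s-\delta,s+\delta]$. Since $\hat\theta$ is monotone and consistent, $q_n(\delta)\le K_0\delta+o_P(1)$ for a constant $K_0$ and all small $\delta$. Summation by parts gives, within this window,

$$\Bigl\|\int_x^tQ\,df\Bigr\|\le q_n(\delta)\max_{y\text{ between }x,\,t}\|f(y)-f(x)\|.\tag{10}$$

Fix $\delta$ so small that $Cq_n(\delta)\le1/2$ with probability tending to one, where $C$ is the constant in (2).

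We next find points on both sides of $s$ at which $R$ is small. Take a closed interval inside $(s-\delta,s-\delta/2)$ on which all $f_j\ge c>0$. Divide it into cells of length $\ell\sim Kn^{-1/3}$. A cell on which some $\hat F_{nj}$ is constant contributes at least $c^2\ell^3/12$ to (8). So for large $K$, with probability close to one, there is a cell in which every coordinate jumps.

Over the ranks belonging to that cell, every $R_j$ has a zero. The oscillation of $B_n$ there is $O_P(n^{-1/2})$, and that of $D_n$ is $O_P(n^{-1/3-2/9})$. By (9) and (10), the minimum of $|R|$ over the grid points of $[s-\delta,s-\delta/2]$ is $O_P(n^{-1/2})$. Let $\alpha_n$ attain it, and choose $\beta_n$ in the same way on the right.

Restrict all functions to $[\alpha_n,\beta_n]$. Set $Z_n=H_n+A^{-1}R$ at interior grid points and $Z_n=H_n$ at the two ends. By (1), $\Gamma Z_n=H_n$. By (9), apart from an additive constant,

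$$E_n=Z_n-M_n=B_n+\int Q\,d(B_n-D_n)+e_n,\tag{11}$$

where $e_n$ vanishes at interior grid points and is $O_P(n^{-1/2})$ at the ends.

Take $h_n=n^{-1/(2N+1)}$, and write $[\cdot]=[\cdot]_{s_n,h_n}$. From (2), (10) and (11),

$$[D_n]\le C[E_n],\qquad[E_n]\le(1+q_n(\delta))[B_n]+q_n(\delta)[D_n]+O_P(n^{-1/2}).$$

The term in $[D_n]$ can be absorbed. Applying (4) conditionally on the inspection times, we find that $[D_n]$ and $[E_n]$ are $O_P(b_nh_n^{-\gamma})$. This proves Condition 1.

On windows of length $O(h_n)$ about $s_n$, the supremum and variation of $Q$ are $o_P(1)$. Hence $E_n^*-B_n^*\to0$ in probability on compact sets. Given the inspection times, the summands of $B_n$ are independent, centered and bounded, with covariances tending to $\Sigma$ in these windows. The functional central limit theorem applies, with independent limits at different scales as before.

Finally, $T_{\lceil n(s_n+h_nt)\rceil}=s+h_n(t+o_P(1))$, so the curvatures have the limits found in Corollary 3. Also $\hat\mu_n(s_n)=\hat F_n(s)$ and $\bar\mu_n(s_n)=F(s)+O_P(1/n)$. Theorem 2.3 and the reduction in Corollary 3 give the limit laws. The formula for $\tau_j^2$ follows by inverting the multinomial covariance $\Sigma_{LL}$. □

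## 4. Proof of the General Theorem

Steps 1–3 prove Proposition 2.1 by studying linear fits with prescribed knots. Steps 4 and 5 prove Proposition 2.2. Steps 6 and 7 prove the two parts of Theorem 2.3.

For $J\subset\{1,\dots,d\}$, let $V_J$ be the corresponding coordinate subspace, and let $P_J$ be the projection on it which is orthogonal for $\|\cdot\|$. Then $\|P_Jx\|^2=(Ax)_J^TA_{JJ}^{-1}(Ax)_J$. Consequently $P_Jx=0$ exactly when $(Ax)_J=0$, and

$$\|P_{J_1\cup\dots\cup J_k}x\|^2\le\kappa\sum_i\|P_{J_i}x\|^2.\tag{12}$$

On a compact interval, assign to each coordinate a finite set of knots containing both ends. Let $K(t)$ be the set of coordinates with a knot at $t$. The *linear fit* $H=\Pi Z$ of a piecewise linear $Z$ is the continuous piecewise linear function for which

$$H'(t+)-H'(t-)\in V_{K(t)},\qquad P_{K(t)}\{H(t)-Z(t)\}=0.\tag{13}$$

The first requirement applies at interior points. The fit exists, is unique and is linear in $Z$, since (13) gives the normal equations for projecting $Z'$ on the step functions with these knots. By (1), $\Gamma Z$ is the linear fit whose knots are its own changes of slope.

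**Step 1.** *For every choice of knots, $\max\|\Pi Z\|\le(\kappa+2)^{d/2}\max\|Z\|$.*

Assume that $\max\|Z\|\le1$. Put $\lambda_k=(\kappa+2)^k-1$, and define the convex function

$$\Phi(x)=\max_J\{\|x-P_Jx\|^2+\lambda_{|J|}\}=\|x\|^2+\max_J\{\lambda_{|J|}-\|P_Jx\|^2\}.$$

Let $t$ be an interior knot. Write $x=H(t)$ and $K=K(t)$, and let $J$ attain the maximum. Comparison with the empty set gives $\|P_Jx\|^2\le\lambda_{|J|}$, and (13) gives $\|P_Kx\|\le1$. If $K\not\subset J$, then (12) yields

$$\lambda_{|J\cup K|}-\|P_{J\cup K}x\|^2\ge\lambda_{|J|+1}-\kappa(\lambda_{|J|}+1)>\lambda_{|J|},$$

contrary to the choice of $J$. So $K\subset J$, and $H-P_JH$ is affine near $t$.

It follows that $\Phi\circ H$ is touched from below at $t$ by a smooth function. It is also convex between knots, and hence convex on the whole interval. At the ends $H=Z$. Therefore $\|H\|^2\le\Phi(H)\le1+\lambda_d$ everywhere.

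**Step 2.** Write $\omega_f(r)=\max_{|t|\le r}\|f(t)-f(0)\|$. *If $H$ is continuous and piecewise linear on $[-r,r]$ and satisfies (13) with $Z=0$ for $|t|<r$, then*

$$\omega_H(\rho)\le C\frac\rho r\,\omega_H(r),\qquad0<\rho\le r.\tag{14}$$

We first record three facts about any function $G$ satisfying these homogeneous conditions on an interval centered at $0$. Put $e_G(a)=a^{-1}\int_{-a}^a\|G'\|^2$, so that $\omega_G(a)\le a\,e_G(a)^{1/2}$.

Each jump of $G'$ is orthogonal to the value of $G$ at that point. Thus $\|G\|^2$ is continuously differentiable, with second derivative $2\|G'\|^2$. Integrating against $(2a-|t|)_+$ gives

$$a^2e_G(a)\le\max_\pm\|G(\pm2a)\|^2-\|G(0)\|^2.\tag{15}$$

Next, $\|G\|$ is convex. Indeed it is convex between knots, and at a knot it is either zero or differentiable.

Finally, if every $j\in J$ has a knot $t_j\in[-a,a]$, then $P_{\{j\}}G(t_j)=0$, and (12) gives

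$$\|P_JG(0)\|\le\sqrt{\kappa d}\;\omega_G(a).\tag{16}$$

Now let $J(a)=\bigcup_{|t|\le a}K(t)$. Suppose that $0<a<b\le r/2$ and that $J(\cdot)$ has the constant value $J$ on $[a,b)$. On $(-b,b)$ the function $H-P_JH$ is affine, and $G=P_JH$ satisfies the homogeneous conditions. If $2a\le b$, convexity gives

$$\|G(\pm2a)\|\le\|G(0)\|+\frac{2a}b\,\omega_G(b)\le\|G(0)\|+2a\,e_G(b)^{1/2}.$$

Insert this in (15), and bound $\|G(0)\|$ by (16). The result is

$$e_G(a)\le4\{\kappa d\,e_G(a)e_G(b)\}^{1/2}+4e_G(b).$$

So $e_G(a)\le Ce_G(b)$. If $b<2a$, the same bound is immediate. Since $e_H-e_G$ is a nonnegative constant on $(0,b]$, we also have $e_H(a)\le Ce_H(b)$.

The increasing family $J(\cdot)$ takes at most $d+1$ values. Applying the last bound at most $d+1$ times gives $e_H(\rho)\le Ce_H(r/2)$ for $\rho\le r/2$.

To finish, let $J=\bigcup_{|t|<r}K(t)$ and $G=H-\{H(0)-P_JH(0)\}$. This function satisfies the homogeneous conditions, and (16) gives $\max\|G\|\le C\omega_H(r)$. By (15), $e_H(r/2)\le C\omega_H(r)^2/r^2$. This proves (14) for $\rho\le r/2$, and the remaining case is trivial.

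**Step 3.** *Proof of Proposition 2.1.*

Let $H=\Pi Z$. After constant continuation, (13) holds on all of $\mathbb R$, because both ends are knots of every coordinate. Translate so that $x=0$, and subtract $Z(0)$ from both $Z$ and $H$.

For $u>0$, let $H^1$ be the linear fit of $Z$ on $[-u,u]$, using the given knots inside that interval and its two ends. By Step 1, $\max\|H^1\|\le C\omega_Z(u)$. Step 2 applies to $H-H^1$. So there is a constant $C_1$, depending only on $d$ and $\kappa$, such that

$$\omega_H(\eta u)\le C_1\eta\,\omega_H(u)+C_1\omega_Z(u),\qquad0<\eta\le1.$$

Choose $\eta$ with $C_1\eta^{1-\gamma}\le1/2$. Divide by $(\eta u)^\gamma$ and take the supremum over $\eta u\ge r$. Since $[f]_{0,r}=\sup_{u\ge r}u^{-\gamma}\omega_f(u)$, we get

$$[H]_{0,r}\le\tfrac12[H]_{0,r}+C_1\eta^{-\gamma}[Z]_{0,r}.$$

The left side is finite. Hence $[\Pi Z]_{x,r}\le C[Z]_{x,r}$, uniformly over all choices of knots.

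The map $v\mapsto\Gamma(\tilde Z+v(Z-\tilde Z))$ is continuous on $[0,1]$, because projection on a closed convex set is continuous. At each $v$ it agrees with one of the finitely many affine maps $v\mapsto\Pi(\tilde Z+v(Z-\tilde Z))$. It is therefore piecewise affine, and each of its derivatives has the form $\Pi(Z-\tilde Z)$. Integrating in $v$ proves (2).

**Step 4.** *There is at most one solution on $\mathbb R$ which is $o(|t|)$.*

A convex or concave function on $\mathbb R$ which is $o(|t|)$ is constant. So $m_j=0$ implies $U_j=0$, by (a). Likewise $c_j=\infty$ implies $U_j=0$ and $m_j=0$, by (c).

Let $U,\tilde U$ be two solutions, and put $J=\{j:m_j\ne0\}$. Their difference takes values in $V_J$, and $c_j,\tilde c_j$ are finite for $j\in J$. Choose $v\in V_J$ with $(Av)_J=(\tilde c-c)_J$, and put $D=U-\tilde U+v$. Then

$$(AD)_j=\tilde R_j-R_j,\qquad j\in J.$$

Fix $t$, and let $y=AD(t)$. If $j\in J$ and $y_j>0$, then $\tilde R_j>0$ near $t$, so $D_j''=U_j''+m_j\ge0$ there. If $y_j<0$, then $D_j$ is concave near $t$ by symmetry. Thus $y^TD(\cdot)$ is convex near $t$. Also

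$$y^TD(u)\le\|D(t)\|\,\|D(u)\|,\tag{17}$$

with equality at $u=t$.

It follows that $\|D\|$ has a local supporting line from below at every point; where $D=0$ this is trivial. A continuous function with this property is convex. Being $o(|t|)$, $\|D\|$ is constant.

By (17), the locally convex function $y^TD$ now has a maximum at $t$, so it is constant near $t$. Equality in (17), together with equality of the norms, forces $D(u)=D(t)$ near $t$. So $D$ is constant, and $U=\tilde U$.

**Step 5.** *Stability and existence.*

**Lemma 4.1.** *Suppose that $m_n\to m$, that $w_n\to w$ uniformly on compact sets, and that $\sup_n[w_n]_{0,1}<\infty$. Suppose that $U_n$ solves $(m_n,w_n)$ on $(-T_n,T_n)$, where $T_n\to\infty$, and that $[U_n]_{x,r}\le C[w_n]_{x,r}$ for all $x,r$. Then $U_n$ converges uniformly on compact sets to a solution of $(m,w)$ on $\mathbb R$ which is $O(|t|^\gamma)$ at infinity.*

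*Proof.* Let $|t-x|\le r\le1$. Splitting the supremum in $[w_n]_{x,r}$ at distance $\sqrt r$ gives

$$\|U_n(t)-U_n(x)\|\le C\max_{|u-x|\le\sqrt r}\|w_n(u)-w_n(x)\|+Cr^{\gamma/2}[w_n]_{x,1}.$$

So the $U_n$ are equicontinuous on compact sets. Along a subsequence, $U_n\to U$ and $c_{nj}\to c_j\in[0,\infty]$. The limit satisfies $[U]_{0,1}<\infty$, and conditions (a) and (b) pass to the limit.

For (c), take a bounded open interval $O$ whose closure lies in $\{R_j>0\}$. For large $n$ we have $R_{nj}>0$ on $O$, so $m_{nj}=-U_{nj}''$ there. For smooth $\varphi\ge0$ with compact support in $O$,

$$\int\varphi\,dm_{nj}\to-\int\varphi''U_j<\infty.$$

Hence $O$ does not meet $S_j$, and $m_j=-U_j''$ on $O$. By Step 4 all subsequential limits coincide. □

Given $m$, take grids whose mesh tends to zero and whose ends tend to $\pm\infty$. Let $M_{nj}$ be convex and piecewise linear, with an increase in slope of $\min\{n,m_j([t_i,t_{i+1}))\}$ at each interior grid point $t_i$. The resulting curvatures converge to $m$.

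Given also $w\in\mathcal W$, let the grids contain $0$, and let $w_n$ interpolate $w$ linearly. Then $\limsup_n[w_n]_{x,r}\le[w]_{x,r}$. The function $\Gamma(M_n+w_n)-M_n$, less its value at $0$, solves $(m_n,w_n)$ by (1). By (2) it satisfies the bound required in Lemma 4.1. This proves existence.

Applying (2) to the approximations of $w$ and $\tilde w$, and letting $n\to\infty$, proves (3). The zero function solves $(m,0)$ with $c=0$. Proposition 2.2 is proved.

**Step 6.** *Proof of Theorem 2.3(i).*

On $(-T_n,T_n)$, Condition 1 gives $w_n-U_n=(Z_n-\Gamma Z_n)^*$. By (1), $U_n$ solves $(m_n,w_n)$ there. By (2), it satisfies the bound in Lemma 4.1.

Given $\epsilon>0$, there is a compact set $\mathcal K$ of continuous paths, bounded in $[\cdot]_{0,1}$, which contains $w_n$ with probability at least $1-\epsilon$ for large $n$. Pass to a subsequence along which $m_n\to m$ almost surely.

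Fix an outcome for which this convergence holds. Any further subsequence with $w_n\in\mathcal K$ has a subsequence along which $w_n$ converges, say to $w$. By Lemma 4.1, both $U_n$ and $\mathcal U(m,w_n)$ then tend to $\mathcal U(m,w)$. Since $\epsilon$ is arbitrary,

$$U_n-\mathcal U(m,w_n)\to0$$

in probability, uniformly on compact sets.

By the same lemma, $\mathcal U(m,\cdot)$ is continuous on each closed set $\{[w]_{0,1}\le k\}$. For large $k$ these sets carry nearly all the mass of the $w_n$, and hence of $W$. The continuous mapping argument gives (i), and also its joint form.

**Step 7.** *Proof of Theorem 2.3(ii).*

Since $W\in\mathcal W$ almost surely, we must have $\gamma>1/2$. Since $0\notin S_j$, condition (a) shows that $U_j$ is a difference of convex functions near $0$, and hence Lipschitz there. Together with (3), this gives $\sup_{t\ne0}|U_j(t)|/|t|^\gamma<\infty$.

*Differentiability.* If $c_j>0$, then $U_j''=-m_j$ near $0$, and $U_j$ is differentiable at $0$. It suffices to show that the event

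$$(A(W-U))_j(t)\ge0\quad\text{for all }t\tag{18}$$

has probability zero.

Put $B=AW$, and let $L$ be the set of coordinates other than $j$. Then $U_L$ is the solution with matrix $A_{LL}$, curvatures $m_L$, and noise $A_{LL}^{-1}(B_L-A_{Lj}U_j)$. Let $V$ be the solution with noise $A_{LL}^{-1}B_L$. By (3) with $r=t$,

$$U_L(t)-V(t)=O(t^\gamma)\qquad(t\downarrow0).$$

By (3) and Brownian scaling, $E|V(t)|=O(\sqrt t)$.

Regress $B_j$ on $B_L$. The residual $\beta$ is a nondegenerate Brownian motion independent of $B_L$, and

$$(A(W-U))_j(t)=\beta(t)+\zeta(t)+O(t^\gamma),$$

where $\zeta$ is determined by $B_L$ and $E|\zeta(t)|=O(\sqrt t)$. If $d=1$, take $\zeta=0$.

By Fatou's lemma there is a sequence $t_k\downarrow0$, determined by $B_L$, along which $\zeta(t_k)/\sqrt{t_k}$ is bounded. Conditionally on $B_L$, Blumenthal's zero–one law gives $\liminf\beta(t_k)/\sqrt{t_k}=-\infty$. So (18) fails almost surely.

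*Convergence.* Let $Y$ be a solution, on an interval containing $[-\eta,\eta]$, whose $j$th curvature $\nu$ is finite on $[-\eta,\eta]$. Integrating the nonnegative measures $Y_j''+\nu$ and $\nu$ against $(1-|t|/\eta)_+$ gives

$$\Bigl|Y_j'(0-)-\frac{Y_j(\eta)}\eta\Bigr|\le\frac{Y_j(\eta)+Y_j(-\eta)}\eta+2\nu([-\eta,\eta]).\tag{19}$$

Apply this to $U_n$. Let $n\to\infty$ and then $\eta\to0$. The right side tends to zero in probability, by part (i), the differentiability of $U_j$, and $m_j(\{0\})=0$. Theorem 4.2 of Billingsley (1968) gives $U_{nj}'(0-)\xrightarrow{d}U_j'(0)$, jointly over coordinates and scales. The variable $U_{nj}'(0-)$ is the normalized error in the theorem.

*Nondegeneracy.* If $m_j=0$, then $U_j=0$. Otherwise $m_j$ charges an open half-line, say $(0,\infty)$; the other case is symmetric. Choose a finite nonzero measure $\rho$, with compact support in $(0,\infty)$, such that $\rho\le m_j$ off $S_j$.

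Let $w$ have only its $j$th coordinate nonzero, with $w_j(0)=0$, $w_j'$ compactly supported, and $w_j''=\rho(\mathbb R)\delta_{-1}-\rho$. Then $\mathcal U(m,w)=w$, with $c=0$. Near $0$ its $j$th coordinate is linear with slope $\rho(\mathbb R)>0$. On the other hand, $\mathcal U(m,0)=0$.

By (3) and (19), the left slope at $0$ is a continuous function of the noise, in the norm $[\cdot]_{0,1}$, at both $w$ and $0$. Both are Cameron–Martin paths. The process $W$ is a centered Gaussian element of the separable subspace of $\mathcal W$ whose paths are $o(|t|^\gamma)$, so it charges every neighborhood of each. Thus $U_j'(0)$ is not constant. □

## 5. Remarks

For $d=1$, limits at flat points are due to Leurgans (1979) and Wright (1981). More general noise and drift are treated by Anevski and Hössjer (2006), Cator (2011), and Mallick, Sarkar and Kuchibhotla (2023). Corollary 1 extends to coupled fits the kind of pointwise bound used by Zhang (2002).

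The closest earlier work on coupled fits is that of Groeneboom, Maathuis and Wellner (2008b). They obtained the limit of the competing risks estimator when all subdensities are positive, and introduced the self-induced minorant process which describes it. Their setting is the case $N_1=\dots=N_d=1$ of Corollary 5, and conditions (a)–(c) generalize their characterization. In that case all coordinates have one scale. Theorem 2.3 allows any positive definite weight, unequal scales, and coordinates with no regularity beyond monotonicity.

Mammen and Yu (2007) proved an oracle property for additive isotonic regression. Their components have different arguments, whereas ours share one argument and interact at first order. The deterioration in Corollary 4 resembles that found by Lee (1988) when many treatments are compared with one control.

Several devices in the proof have earlier sources. Step 1 leads to a vector form of the lemma of Marshall (1970). Its function $\Phi$ adapts the Lyapunov functions used for reflection in polyhedra; see Dupuis and Ishii (1991) and Krejčí and Vladimirov (2001). Step 3 uses Campanato's comparison and iteration method (Giaquinta, 1983). A closed singular set with a measure on its complement appears as a boundary trace in Marcus and Véron (1998). The observation which makes the local estimate uniform is in Step 2: as a window shrinks, the set of coordinates with a knot in it changes at most $d$ times.

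Leurgans noted that the faster rates in her examples occur only at isolated points. The reduction in variance found here need not be isolated. For any fixed nondecreasing $\mu$ in the setting of Corollary 2, the theorem applies with $h_n=n^{-1/3}$ and $m_j=\mu_j'(s)\,dt$ at every point of differentiability, and so at almost every $s$. The reduction in Corollary 3 then treats each coordinate with derivative zero as known. This covers step functions and singular functions almost everywhere.

The dimension is fixed in all our limit theorems. We have not obtained a closed form for the limit when several coordinates share an exponent, nor decided whether joint fitting is always preferable in that case.
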